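# On the optimal sign in constant abs-linearization for elliptic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem; Optimal control; Abs-linearization; Nonsmooth optimization; Interior layer; A priori error analysis

**Abstract.** Constant abs-linearization replaces the max-penalized obstacle control problem by a convex one in which the sign of $\psi-y$ is frozen, usually at the sign of $\psi-y_d$. We determine the correct sign for small control cost $\alpha$. We assume smooth data, a desired state $y_d$ that meets the boundary condition and crosses the obstacle $\psi$ transversally in the interior, and a load that presses onto the obstacle wherever $y_d\le\psi$. The interface $\{y_d=\psi\}$ then has to be moved by $\alpha^{1/4}\tau(\sqrt\alpha/\varepsilon)$, where $\varepsilon$ is the penalty parameter and $\tau$ is an explicit function independent of the data. With this sign, and any fixed weight on the sign constraint, one convex problem gives every globally optimal control of the penalized problem up to $O(\alpha^{1/8})$ in $L^2$, uniformly in $\varepsilon$. With the unshifted sign the error grows like $\alpha^{-1/8}$. This happens in the obstacle limit $\varepsilon\to0$ and for every fixed ratio $\varepsilon/\sqrt\alpha$ except one, the positive root $1.395\ldots$ of $x^4=2x+1$. For bounded $\sqrt\alpha/\varepsilon$ and small $\alpha$ we also prove that the global minimizer is unique, and we locate its switching surface up to $O(\alpha^{1/2})$.

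## 1. Introduction

This paper deals with tracking-type optimal control of the elliptic obstacle problem and of its penalization by the max-function. Both problems are nonsmooth and non-convex. For their optimality conditions we refer to [1–4].

The penalized problem becomes convex once the sign of $\psi-y$ is known. The algorithm CALi of Weiß and Walther [5] exploits this by fixing the sign in advance. Weiß and Weymuth [6] apply it to the obstacle problem with the a priori choice $\operatorname{sign}(\psi-y_d)$, which is motivated by the case of an attainable state $\max(\psi,y_d)$. Their error analysis assumes that the fixed sign is correct. For an example in which the rule fails, they switch signs heuristically.

The rule looks most convincing when the control cost $\alpha$ is small, because the state then follows $y_d$ as closely as it can. We ask whether the rule is right in this regime, and by how much it has to be corrected. We work with smooth data, a transversal interior crossing of $y_d$ and $\psi$, and a sign condition on the load (Assumption 2.1). For small $\alpha$ the answer is governed by $\lambda=\sqrt\alpha/\varepsilon$ and by the function $\tau(\lambda)$ in (3.2).

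* For a fixed weight on the sign constraint, we find the leading term of the control error for every shift of the interface $\{y_d=\psi\}$ of size at most $2\alpha^{1/4}$, uniformly in $\varepsilon>0$. It vanishes exactly for the shift $\alpha^{1/4}\tau(\lambda)$ (Theorem 4.2).
* The function $\tau$ changes sign exactly once, at the positive root $\lambda_*$ of $\lambda^4+2\lambda^3=1$. For every other fixed $\lambda$, and in the limit $\varepsilon\to0$, the error of the a priori rule diverges as $\alpha\to0$ (Corollary 4.3). Imposing the sign constraint exactly does not make the rule correct (Theorem 4.4).
* For bounded $\lambda$ the global minimizer of the penalized problem is unique, and its switching surface lies within $O(\alpha^{1/2})$ of the shifted interface (Theorem 4.6).

The closest earlier work is that of Ali, Deckelnick and Hinze [7]. They show that a stationary point is globally optimal if its adjoint state is bounded below by a suitable multiple of its distance to the obstacle; see also [3]. Lemma 2.3 is their argument, adapted to the max-function and to points with a residual. Their criterion has to be checked on a known stationary point, whereas we verify it a priori for an explicit approximation. Layer expansions are classical in singularly perturbed control [8] and in reaction–diffusion equations, see e.g. [9]. Estimates for $\alpha\to0$ in convex tracking problems can be found in [10,11]. To our knowledge, neither the displacement of the switching surface nor the error caused by a prescribed sign has been determined before.

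Section 2 states and rescales the problems. Section 3 computes the layer profile and builds approximate solutions. Section 4 contains the error estimates, Section 5 revisits an example from [6], and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and problem statement

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain that is convex and polygonal or of class $C^{1,1}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $V=H^2(\Omega)\cap H_0^1(\Omega)$. The map $-\Delta:V\to L^2(\Omega)$ is bijective. Put
$$J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2 .$$
Problem $(P_0)$ is to minimize $J$ over $u\in L^2(\Omega)$ and $y\in H_0^1(\Omega)$ subject to
$$y\ge\psi,\qquad(\nabla y,\nabla(v-y))\ge(u+f,v-y)\quad\text{for all }v\in H_0^1(\Omega)\text{ with }v\ge\psi .$$
In the penalized problem $(P_\varepsilon)$, $\varepsilon>0$, the constraint is
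$$-\Delta y-\tfrac1\varepsilon\max(0,\psi-y)=u+f,\qquad y\in V.$$
For a measurable sign $\sigma:\Omega\to\{-1,1\}$ and a weight $\nu\ge0$, the constant abs-linearized (CAL) problem [6, (3.7)] reads
$$\min\ J(y,u)+\nu\int_\Omega\max(-\sigma(\psi-y),0)^4\,dx\quad\text{s.t.}\quad-\Delta y-\tfrac{1+\sigma}{2\varepsilon}(\psi-y)=u+f,\quad y\in V. \tag{2.1}$$
By $\nu=\infty$ we mean that the integral is replaced by the constraint $\sigma(\psi-y)\ge0$. Problem (2.1) is strictly convex.

**Assumption 2.1.** The functions $y_d,\psi,f$ belong to $C^\infty(\overline\Omega)$. With $g=y_d-\psi$ and $F=f+\Delta\psi$:

1. $y_d=0>\psi$ on $\partial\Omega$;
2. $\Gamma=\{g=0\}$ is nonempty, and $\nabla g\ne0$ on $\Gamma$;
3. $F\le0$ on $\{g\le0\}$.

This assumption is in force throughout. We abbreviate
$$\delta=\alpha^{1/4},\qquad\lambda=\sqrt\alpha/\varepsilon,\qquad\|\nabla g\|_\Gamma=\|\nabla g\|_{L^2(\Gamma)}.$$
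Fix $\rho\in C^\infty(\overline\Omega)$ which has the sign of $g$ and equals the signed distance to $\Gamma$ in a tubular neighbourhood $\{|\rho|<\rho_0\}$. Then $b=g/\rho$ is smooth and positive, and $b=|\nabla g|$ on $\Gamma$. For $|\theta|\le2$ define
$$\chi_\theta=\mathbf 1_{\{\rho\le\theta\delta\}},\qquad\sigma_\theta=2\chi_\theta-1,\qquad\Gamma_\theta=\{\rho=\theta\delta\}.$$
Thus $\sigma_0$ is the a priori sign of [6, Definition 3.5]. The solution of (2.1) with $\sigma=\sigma_\theta$ is denoted by $(y_{\varepsilon,\theta},u_{\varepsilon,\theta})$.

We always assume $\alpha\le\alpha_0$, with $\alpha_0>0$ depending only on the data. Positive constants $c,C$ are independent of $\alpha$, $\varepsilon$ and $\theta$.

### 2.2. Known results and rescaling

Let $S_\varepsilon$ be the solution operator and $j_\varepsilon(u)=J(S_\varepsilon(u),u)$, for $\varepsilon\ge0$. We use the following facts from [6, Section 2.2].

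**Lemma 2.2.** *Problem $(P_\varepsilon)$ has a global solution for every $\varepsilon\ge0$. If $u_\varepsilon\rightharpoonup u$ in $L^2(\Omega)$ as $\varepsilon\to0$, then $S_\varepsilon(u_\varepsilon)\to S_0(u)$ in $H_0^1(\Omega)$.*

With $w=y-\psi\in g+V$, the penalized equation becomes
$$\delta^2u=N(w):=-\delta^2\Delta w+\lambda\min(w,0)-\delta^2F .$$
So $(P_\varepsilon)$ is equivalent to minimizing
$$\mathcal E(w)=\tfrac12\|w-g\|^2+\tfrac12\|N(w)\|^2\quad\text{over }g+V.$$
We combine $w$ and a scaled adjoint state $q\in V$ into $Z=w+iq$. For a bounded function $\chi$, we define the operator $L_\chi$ and the residual $R$ by
$$L_\chi Z=-\delta^2\Delta Z+(\lambda\chi-i)Z,\qquad R=R_1+iR_2=L_\chi Z-\delta^2F+ig. \tag{2.2}$$

**Lemma 2.3.** *Let $w\in g+V$ and $q\in V$, and let $0\le\chi\le1$ satisfy $\chi w=\min(w,0)$. For $v\in V$ put*
$$D=\min(w+v,0)-\min(w,0),\quad r=\chi v-D,\quad U=-\delta^2\Delta v+\lambda D,\quad Q^2=\|v\|^2+\|U\|^2 .$$
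*Then*
$$\mathcal E(w+v)-\mathcal E(w)=\int_\Omega\left(\tfrac12v^2+\tfrac12U^2+\lambda qr+R_1U-R_2v\right)dx, \tag{2.3}$$
$$0\le r\le|v|,\qquad|w|\,r\le vD,\qquad\delta^2\|\nabla v\|^2+\lambda(v,D)=(U,v)\le\tfrac12Q^2. \tag{2.4}$$
*If moreover $q\ge-\frac34|w|$, then*
$$\mathcal E(w+v)-\mathcal E(w)\ge\tfrac1{16}Q^2-4\|R\|^2. \tag{2.5}$$

*Proof.* We have $N(w+v)=N(w)+U$, $N(w)=R_1-q$ and $-\delta^2\Delta q+\lambda\chi q=w-g+R_2$. Integration by parts gives $(q,U)=(w-g+R_2,v)-\lambda(q,r)$. Expanding the squares in $\mathcal E$ yields (2.3).

Pointwise, $r$ is a convex function of $v$ with $0\le r\le|v|$, and $vD\ge0$. Where $w\ne0$, it vanishes unless $w(w+v)<0$. In that case $r=|w+v|$, $|v|=|w|+|w+v|$, and $|D|$ is one of these two summands. Hence $|w|r\le vD$. Testing the definition of $U$ with $v$ completes (2.4).

If $q\ge-\frac34|w|$, then $\lambda(q,r)\ge-\frac38Q^2$. The right-hand side of (2.3) is therefore at least $\frac18Q^2-\|R\|Q$, which implies (2.5). ∎

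The same computation applies if $\min(w,0)$ is replaced by $\chi_\theta w$ in $N$ and $\mathcal E$, as it is in the CAL problem. Then (2.3) holds with $\chi=\chi_\theta$, $D=\chi_\theta v$ and $r=0$, for all $w\in g+V$ and $q\in V$.

## 3. The optimal sign

### 3.1. The layer profile

On the scale $t=\rho/\delta$, the equation $R=0$ with $\chi=\chi_\theta$ reduces to
$$-\Phi''+(\lambda\mathbf 1_{\{t\le\theta\}}-i)\Phi=-it\quad\text{on }\mathbb R. \tag{3.1}$$
We introduce
$$\varphi=\arctan\lambda,\quad a=\sqrt{\cos\varphi},\quad c_0=\cos\tfrac\varphi2,\quad s_0=\sin\tfrac\varphi2,\quad\gamma=\tfrac\pi4-\tfrac\varphi2,$$
$$k=(1+i\lambda)^{-1/2}=ae^{-i\varphi/2},\qquad m=e^{-i\pi/4},\qquad n=m/k=e^{-i\gamma}/a .$$
Since $m^2=-i$ and $n^2=\lambda-i$, the $C^1$ solution of (3.1) with linear growth is
$$\Phi_\theta(t)=\begin{cases}t+(P_\theta-\theta)e^{-m(t-\theta)},&t>\theta,\\ k^2t+(P_\theta-k^2\theta)e^{n(t-\theta)},&t\le\theta,\end{cases}\qquad P_\theta=k\theta+\frac{k-k^2}m .$$
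The frozen sign can only be consistent if $\operatorname{Re}P_\theta=0$. This holds exactly when $\theta$ equals
$$\boxed{\ \tau(\lambda)=\frac{\sqrt{\cos\varphi}\,(\cos\varphi+\sin\varphi)-\cos\frac\varphi2-\sin\frac\varphi2}{\sqrt2\cos\frac\varphi2},\qquad\varphi=\arctan\lambda.\ } \tag{3.2}$$

**Lemma 3.1.** *We have $-\sqrt2\le\tau\le a\min(\sqrt2-1,\sin\varphi)$, and $\tau\to-\sqrt2$ as $\lambda\to\infty$. The sign of $\tau$ is that of $1-2\lambda^3-\lambda^4$. In particular, $\tau$ vanishes only at $\lambda_*=0.7166\ldots$*

*Proof.* The bounds follow from $a\le1\le c_0+s_0\le2c_0$ and $\sqrt2c_0\ge1$. The limit is immediate.

Squaring shows that $\tau$ has the sign of $\cos\varphi(\cos\varphi+\sin\varphi)^2-1-\sin\varphi$. This is the sign of $T-(1+\lambda^2)^{3/2}$, where $T=1+\lambda+\lambda^2-\lambda^3$. If $T\le0$, then $\lambda>1$ and the claim holds. Otherwise it follows from
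$$T^2-(1+\lambda^2)^3=2\lambda(1-2\lambda^3-\lambda^4).\qquad∎$$

Next we show that $\Phi_\tau$ is sign-consistent on the whole line and satisfies the hypothesis of (2.5) with room to spare, for every $\lambda$.

**Lemma 3.2.** *For all $\lambda>0$, the function $\operatorname{Re}\Phi_\tau$ has the sign of $t-\tau$, and*
$$|\operatorname{Re}\Phi_\tau(t)|\ge\tfrac13a^4|t-\tau|,\qquad\operatorname{Im}\Phi_\tau\ge-\tfrac12|\operatorname{Re}\Phi_\tau|,\qquad\operatorname{Im}\Phi_\tau(\tau)>0.$$
*Moreover, $\operatorname{Re}\Phi_\tau(t)\ge c$ for $t\ge\tau+1$.*

*Proof.* Write $P_\tau=iq_0$ and $p_0=\operatorname{Re}\Phi_\tau'(\tau)=1+(\tau-q_0)/\sqrt2$. Taking the imaginary part of $P_\tau/k$ and using (3.2), we find
$$q_0=\frac{a\,(1-a(c_0-s_0))}{\sqrt2c_0},\qquad p_0=\frac{(c_0-s_0)(1+2as_0+a^2)}{2c_0}.$$
Hence $0<q_0\le a$. From $(c_0-s_0)(1+s_0)\le c_0$ and $c_0-s_0\ge a^2/\sqrt2$ we get $a^4/3\le p_0\le1$.

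*The side $t=\tau+\sqrt2s$, $s\ge0$.* Let $h(s)=s-1+e^{-s}\cos s$. Then $h'=1-e^{-s}(\cos s+\sin s)>0$ for $s>0$, so $0\le h(s)\le s$. Substituting $\tau=q_0-\sqrt2(1-p_0)$ gives
$$\operatorname{Re}\Phi_\tau=\sqrt2p_0s+\sqrt2(1-p_0)h+q_0h'\ \ge\ \sqrt2\max(p_0s,h(s)), \tag{3.3}$$
$$\operatorname{Re}\Phi_\tau+2\operatorname{Im}\Phi_\tau=\sqrt2p_0s+\sqrt2(1-p_0)\left[h+2e^{-s}\sin s\right]+q_0\left[1+e^{-s}(\cos s-3\sin s)\right].$$
The first bracket is nonnegative for $s\le\pi$, and beyond that it is at least $\pi-1-3e^{-\pi}$. The second is positive for $s\le\pi/2$ because $3e^{-s}\sin s\le3e^{-\pi/4}/\sqrt2<1$. For $s>\pi/2$ it is positive because $\sqrt{10}\,e^{-\pi/2}<1$. This proves all claims for $t\ge\tau$.

*The side $t=\tau-a\xi$, $\xi\ge0$.* Put
$$X(\xi)=e^{-\xi\cos\gamma+i\xi\sin\gamma},\qquad I(\xi)=e^{i\gamma}\int_0^\xi X=e^{2i\gamma}(1-X(\xi)).$$
Since $k^2=-ia^2e^{2i\gamma}$ and $a^2=\sin2\gamma$, we have
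$$-\operatorname{Re}\Phi_\tau=q_0\operatorname{Im}X-\tau a^2\operatorname{Im}I+a^5\xi,\qquad\operatorname{Im}\Phi_\tau=q_0\operatorname{Re}X-\tau a^2\operatorname{Re}I+a^3\xi\sin\varphi. \tag{3.4}$$
Recall that $0<\gamma<\pi/4$. If $\xi\sin\gamma\le\pi/2$, then $\operatorname{Re}X\ge0$ and $\operatorname{Im}X\ge0$. Otherwise
$$|X|\le e^{-\frac\pi2\cot\gamma}\le e^{-\pi/2}\tan\gamma\le\frac{2e^{-\pi/2}}\pi\,\frac{a^4\xi}{4\cos^3\gamma}\le\frac{a^4\xi}{10}.$$
So the first term in each formula of (3.4) is at least $-a^5\xi/10$.

We also have
$$\sin(2\gamma+\xi\sin\gamma)\le\sin2\gamma\,(1+\xi\cos\gamma),\qquad\sin(\gamma+\xi\sin\gamma)\le\sin\gamma\,(1+\xi\cos\gamma).$$
Inserted into the two expressions for $I$, these give $0\le\operatorname{Im}I\le\xi\sin\gamma\le a^2\xi/\sqrt2$. Lemma 3.1 then yields $\tau a^2\operatorname{Im}I\le0.3\,a^5\xi$, and therefore
$$-\operatorname{Re}\Phi_\tau\ge\tfrac12a^5\xi=\tfrac12a^4(\tau-t).$$

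It remains to see that the last two terms of $\operatorname{Im}\Phi_\tau$ have a nonnegative sum. For $\tau\ge0$ this follows from $\tau\le a\sin\varphi$ and $|I|\le\xi$. For $\tau<0$ we have $\lambda>0.7$, so $\cos2\gamma=\sin\varphi>\frac12$, and we show that $\operatorname{Re}I\ge0$. If $\xi\sin\gamma\le\pi/4$, the integrand defining $\operatorname{Re}I$ is nonnegative. Otherwise $\operatorname{Re}I\ge\cos2\gamma-e^{-\pi/4}>0$. Thus $\operatorname{Im}\Phi_\tau\ge-a^5\xi/10\ge-\frac12|\operatorname{Re}\Phi_\tau|$. ∎

Let $H_\theta$ be the exponential part of $\Phi_\theta$. For $|\theta|\le2$ we have $|P_\theta-k^2\theta|\le6a$, $|n|=1/a$ and $\operatorname{Re}n\ge|n|/\sqrt2$. Hence, uniformly in $\lambda$,
$$|H_\theta|+|H_\theta'|\le Ce^{-|t|/2}\quad(t\ne\theta),\qquad|H_\theta''|\le Ce^{-|t|/2}\quad(|t|\ge3). \tag{3.5}$$
The error caused by a wrong shift will be measured by
$$K(\lambda,\theta)=\|\operatorname{Im}(\Phi_\theta-\Phi_\tau)\|_{L^2(\mathbb R)}.$$

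**Lemma 3.3.** *$K(\lambda,\theta)=0$ if and only if $\theta=\tau(\lambda)$. Moreover, $K(\lambda,0)\le C\lambda$, and $K(\lambda,0)\to2^{-3/4}$ as $\lambda\to\infty$.*

*Proof.* By (3.1), $\operatorname{Im}\Phi_\tau''$ has a jump of size $\lambda q_0>0$ at $\tau$. For $\theta\ne\tau$, the function $\Phi_\theta$ is smooth there. This proves the first claim.

The difference $W=\Phi_0-\Phi_\tau$ decays exponentially. It solves (3.1) with $\theta=0$ and with a right-hand side that is bounded by $C\lambda$ and supported between $0$ and $\tau$. Testing with $\overline W$ and taking imaginary parts gives $\|W\|_{L^2(\mathbb R)}\le C\lambda$.

As $\lambda\to\infty$ we have $k\to0$. Hence $\Phi_0\to\max(t,0)$ and $\operatorname{Im}\Phi_\tau\to\sqrt2e^{-s}\sin s\,\mathbf 1_{\{s>0\}}$, where $t=\sqrt2(s-1)$. By (3.5) and dominated convergence,
$$K(\lambda,0)^2\to2\sqrt2\int_0^\infty e^{-2s}\sin^2s\,ds=2^{-3/2}.\qquad∎$$

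### 3.2. Approximate solutions

Fix $\kappa\in C_c^\infty(\Omega)$ with $0\le\kappa\le1$ and $\kappa=1$ near $\{g\le0\}$. Let $\zeta$ be a smooth cut-off with $0\le\zeta\le1$ and $|\nabla^j\zeta|\le C\delta^{-j}$ for $j=1,2$. We require that $\zeta=0$ within distance $\delta$ of $\Gamma_\theta\cup\partial\Omega$, and $\zeta=1$ beyond distance $3\delta$. With $\mu=(1+i\lambda\chi_\theta)^{-1}$ we set
$$Z_\theta=\mu g+\delta b\kappa\,H_\theta(\rho/\delta)+i\delta^2\zeta\mu\,(F+\mu\Delta g). \tag{3.6}$$
Where $\kappa=1$, the first two terms add up to $\delta b\,\Phi_\theta(\rho/\delta)$. So $Z_\theta$ is $C^1$ and piecewise smooth, and $Z_\theta-g\in V+iV$.

**Lemma 3.4.** *The residual (2.2) of $Z_\theta$ with $\chi=\chi_\theta$ satisfies $\|R\|_{L^\infty(\Omega)}\le C\delta^2$ and $\|R\|\le C\delta^{5/2}$.*

*Proof.* On either side of $\Gamma_\theta$, the function $\mu$ is constant, $|\mu|\le1$ and $(\lambda\chi_\theta-i)\mu=-i$. The operator $L_{\chi_\theta}$ maps the three terms of (3.6), respectively, to
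$$-ig-\delta^2\mu\Delta g,$$
$$\delta b\kappa(1-|\nabla\rho|^2)H_\theta''+O\big(\delta^2|H_\theta'|+\delta^3|H_\theta|\big),$$
$$\delta^2\zeta(F+\mu\Delta g)-i\delta^4\mu\,\Delta\big(\zeta(F+\mu\Delta g)\big).$$
Since $|\nabla\rho|=1$ for $|\rho|<\rho_0$, the second expression is $O(\delta^2e^{-|\rho|/(4\delta)})$ by (3.5). Thus $|R|\le C\delta^2(e^{-|\rho|/(4\delta)}+\delta^2)$ outside a set of measure $O(\delta)$. On that set, $|R|\le C\delta^2$. ∎

From now on we write $\hat Z=\hat w+i\hat q=Z_\tau$.

**Lemma 3.5.** *For all $\lambda>0$, the function $\hat w$ has the sign of $\rho-\tau\delta$, and*
$$|\hat w|\ge c\,a^4|\rho-\tau\delta|,\qquad\hat q\ge-\tfrac34|\hat w|.$$

*Proof.* Write $\hat Z=Z^0+Z^1$ with $Z^0=\delta b\,\Phi_\tau(\rho/\delta)$. By Lemma 3.2, $Z^0$ has the asserted properties, with $\frac12$ in place of $\frac34$. For $|\rho-\tau\delta|\le\delta$ we have $Z^1=0$. For $\rho>(\tau+1)\delta$ we have $|Z^1|\le C\delta^2\le C\delta\operatorname{Re}Z^0$.

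For $\rho<(\tau-1)\delta$ we have $g<0$, since $\tau<1$. There $i\mu=a^4(\lambda+i)$ and $|\mu|^2=a^4$, so
$$Z^1=\delta^2\zeta\lambda a^4F+O(\delta^2a^4).$$
The first term is real and nonpositive by Assumption 2.1(3). The second is $O(\delta|\operatorname{Re}Z^0|)$ by Lemma 3.2.

In all cases, $\hat w$ has the sign of $\operatorname{Re}Z^0$, and
$$|\hat w|\ge(1-C\delta)|\operatorname{Re}Z^0|,\qquad\hat q\ge-(\tfrac12+C\delta)|\operatorname{Re}Z^0|.$$
The claim follows for small $\alpha_0$. ∎

## 4. Error estimates

### 4.1. Estimates that are uniform in the penalty parameter

We call a control $u$ *nearly optimal* for $(P_\varepsilon)$ if $j_\varepsilon(u)\le\min j_\varepsilon+\alpha^{5/4}$. Every global solution is nearly optimal.

**Lemma 4.1.** *For all $\varepsilon>0$ we have $\mathcal E(\hat w)\le\min j_\varepsilon+C\delta^5$. If $u$ is nearly optimal with state $y$, then*
$$\|y-\psi-\hat w\|+\|\delta^2u+\hat q\|\le C\delta^{5/2}. \tag{4.1}$$
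*If $\nu<\infty$ and $|\theta|\le2$, then*
$$\|y_{\varepsilon,\theta}-\psi-\operatorname{Re}Z_\theta\|+\|\delta^2u_{\varepsilon,\theta}+\operatorname{Im}Z_\theta\|\le C(1+\nu)^{1/2}\delta^{5/2}. \tag{4.2}$$

*Proof.* By Lemma 3.5, (2.5) applies at $\hat Z$ with $\chi=\chi_\tau$. Together with Lemma 3.4 it gives the first claim. For $v=y-\psi-\hat w$ it gives $Q^2\le C\delta^5$. Since $\delta^2u+\hat q=U+R_1$, we obtain (4.1).

For (4.2), note that $\sigma_\theta\mu g$ has nonpositive real part outside $\{|\rho|\le2\delta\}$. By (3.5) and (3.6),
$$\max(\sigma_\theta\operatorname{Re}Z_\theta,0)\le C\big(\delta e^{-|\rho|/(2\delta)}+\delta^2\big).$$
The quartic term of (2.1) at $y=\psi+\operatorname{Re}Z_\theta$ is therefore at most $C\nu\delta^5$. Compare the CAL solution with this state, using the version of (2.3) with $r=0$. This yields $\frac12Q^2\le\|R\|Q+C\nu\delta^5$, and (4.2) follows as before. ∎

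**Theorem 4.2.** *Let Assumption 2.1 hold and let $0\le\nu<\infty$. There is a constant $C$, depending only on the data and on $\nu$, with the following property. For all $\alpha\le\alpha_0$, $\varepsilon>0$, $|\theta|\le2$ and every nearly optimal control $u$ of $(P_\varepsilon)$,*
$$\Big|\,\|u_{\varepsilon,\theta}-u\|-K(\lambda,\theta)\,\|\nabla g\|_\Gamma\,\alpha^{-1/8}\Big|\le C\alpha^{1/8}. \tag{4.3}$$
*In particular, the choice $\theta=\tau(\lambda)$ gives*
$$\|u_{\varepsilon,\tau}-u\|\le C\alpha^{1/8},\qquad\|y_{\varepsilon,\tau}-S_\varepsilon(u)\|\le C\alpha^{5/8}.$$

*Proof.* Let $W=\operatorname{Im}(\Phi_\theta-\Phi_\tau)$. The last terms of (3.6) for $\theta$ and for $\tau$ are $O(\delta^2)$, and they agree outside a set of measure $O(\delta)$. Hence Lemma 4.1 gives
$$\delta^2\|u_{\varepsilon,\theta}-u\|=\|\delta b\kappa\,W(\rho/\delta)\|+O(\delta^{5/2}).$$
Use normal coordinates $x'\in\Gamma$, $t=\rho/\delta$. Then $dx=\delta(1+O(\delta|t|))\,dt\,dS(x')$ and $b=|\nabla g(x')|+O(\delta|t|)$. Moreover $|W|\le Ce^{-|t|/2}$, so the region away from $\Gamma$ contributes an exponentially small amount. The triangle inequality in $L^2(\Gamma\times\mathbb R)$ now yields
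$$\|\delta b\kappa\,W(\rho/\delta)\|=\delta^{3/2}\big(K(\lambda,\theta)\|\nabla g\|_\Gamma+O(\delta)\big).$$
This proves (4.3). The estimate for the state follows directly from Lemma 4.1. ∎

**Corollary 4.3.** *Let Assumption 2.1 hold, let $0\le\nu<\infty$ be fixed, and let $u_\varepsilon^*$ be any global solution of $(P_\varepsilon)$.*

1. *If $\lambda\ne\lambda_*$ is fixed and $\alpha\to0$, then $\alpha^{1/8}\|u_{\varepsilon,0}-u_\varepsilon^*\|\to K(\lambda,0)\|\nabla g\|_\Gamma>0$.*
2. *If $\alpha\le\alpha_0$ and either $\lambda=\lambda_*$ or $\varepsilon\ge\alpha^{1/4}$, then $\|u_{\varepsilon,0}-u_\varepsilon^*\|\le C\alpha^{1/8}$.*
3. *If $\alpha\le\alpha_0$, every global solution $u_0^*$ of the obstacle control problem $(P_0)$ satisfies*
$$\limsup_{\varepsilon\to0}\Big|\,\|u_{\varepsilon,0}-u_0^*\|-2^{-3/4}\|\nabla g\|_\Gamma\,\alpha^{-1/8}\Big|\le C\alpha^{1/8},$$
$$\limsup_{\varepsilon\to0}\|u_{\varepsilon,0}\|\le C,\qquad\limsup_{\varepsilon\to0}\|u_{\varepsilon,\tau(\lambda)}-u_0^*\|\le C\alpha^{1/8}.$$

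*Proof.* Assertions 1 and 2 follow from Theorem 4.2 and Lemmas 3.1 and 3.3.

For assertion 3, fix $\alpha$. The controls $u_\varepsilon^*$ are bounded as $\varepsilon\to0$. Lemma 2.2 and weak lower semicontinuity give
$$\liminf_{\varepsilon\to0}\min j_\varepsilon\ge j_0(u_0^*)=\lim_{\varepsilon\to0}j_\varepsilon(u_0^*).$$
So $u_0^*$ is nearly optimal for $(P_\varepsilon)$ when $\varepsilon$ is small, and Theorem 4.2 and Lemma 3.3 apply. Finally, the first two terms of $Z_0$ converge uniformly to $\max(g,0)$ as $\lambda\to\infty$. Hence (4.2) bounds $u_{\varepsilon,0}$. ∎

In the obstacle limit the a priori sign thus misses the layer altogether. Its control stays bounded, whereas $\|u_0^*\|=2^{-3/4}\|\nabla g\|_\Gamma\,\alpha^{-1/8}+O(1)$. We now turn to the exact sign constraint.

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $\nu=\infty$, $\alpha\le\alpha_0$, $\varepsilon>0$ and $|\theta|\le2$. Then*
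$$J(y_{\varepsilon,\theta},u_{\varepsilon,\theta})-\min j_\varepsilon\ge c\,|\operatorname{Re}\Phi_\tau(\theta)|^2\alpha^{3/4}-C\alpha^{5/4}.$$
*For $\theta=\tau(\lambda)$, the left-hand side is at most $C\alpha^{5/4}$, and $\|u_{\varepsilon,\tau}-u_\varepsilon^*\|\le C\alpha^{1/8}$ for every global solution $u_\varepsilon^*$ of $(P_\varepsilon)$.*

*Proof.* The CAL problem now consists in minimizing $\mathcal E$ over $\{w\in g+V:\sigma_\theta w\le0\}$. This set contains $g-\theta\delta b\kappa$, so the problem has a solution $w$. By continuity, $w=0$ on $\Gamma_\theta$.

For $v=w-\hat w$ we therefore have $|v|\ge c\delta|\operatorname{Re}\Phi_\tau(\theta)|-C\delta^2$ on $\Gamma_\theta$. The scaled trace inequality and (2.4) give
$$\delta\|v\|^2_{L^2(\Gamma_\theta)}\le C\big(\|v\|^2+\delta^2\|\nabla v\|^2\big)\le CQ^2.$$
The lower bound follows from (2.5) and $\min j_\varepsilon\le\mathcal E(\hat w)$.

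For $\theta=\tau$, the function $\hat w$ is feasible, so $\mathcal E(w)\le\mathcal E(\hat w)$. Then (2.5) gives $Q^2\le C\delta^5$, and Lemma 4.1 finishes the proof. ∎

For the a priori sign, the factor $|\operatorname{Re}\Phi_\tau(0)|$ vanishes only at $\lambda_*$. By (3.3), it tends to $\sqrt2e^{-1}\cos1>0$ as $\varepsilon\to0$.

### 4.2. Uniqueness and the switching surface

In this subsection $\lambda\le\Lambda$, and $\alpha_0,c,C$ may also depend on $\Lambda$. We first localize (4.1) by Widman's hole-filling device [12].

**Lemma 4.5.** *Let $w$ be a global minimizer of $\mathcal E$, and put $q=-N(w)$ and $Y=w+iq-\hat Z$. Then, for every $x_0\in\overline\Omega$,*
$$\int_{\Omega\cap B(x_0,\delta)}|Y|^2\,dx\le C\delta^{d+4}.$$

*Proof.* We use the notation of Lemma 2.3 at $\hat Z$, with $v=w-\hat w$. Put $\hat q^+=\max(\hat q,0)$ and $B_j=\Omega\cap B(x_0,j\delta)$, and let
$$e_j=\int_{B_j}\big(v^2+U^2+\delta^2|\nabla v|^2+\lambda\hat q^+r+\lambda vD\big)dx,\qquad\omega_j=e_{j+1}-e_j+\delta^{d+4}j^d .$$
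Let $0\le\eta\le1$ be a cut-off on the scale $\delta$ which equals one on $B(x_0,j\delta)$ and is supported in $B(x_0,(j+1)\delta)$. Set $\tilde v=(1-\eta)v$. The corresponding quantities satisfy $0\le\tilde r\le r$, by convexity, and $|\tilde U|\le C(|U|+\delta|\nabla v|+|v|)$, because $\lambda\le\Lambda$.

Insert (2.3) into $\mathcal E(\hat w+v)\le\mathcal E(\hat w+\tilde v)$. The integrands agree outside $B_{j+1}$, and the one for $\tilde v$ vanishes on $B_j$. Using $|R|\le C\delta^2$ and $\hat qr\ge\hat q^+r-\frac34vD$, we obtain
$$\int_{B_j}\big(\tfrac12v^2+\tfrac12U^2+\lambda\hat q^+r-\tfrac34\lambda vD+R_1U-R_2v\big)dx\le C\omega_j .$$
Testing the definition of $U$ with $\eta v$ gives
$$\int_{B_j}\big(\delta^2|\nabla v|^2+\lambda vD\big)dx\le\tfrac12\int_{B_j}(v^2+U^2)\,dx+C\omega_j .$$
These two bounds and $|R_1U-R_2v|\le\frac1{16}(v^2+U^2)+4|R|^2$ imply $e_j\le C\omega_j$. Hence
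$$e_j\le\tfrac C{C+1}\,e_{j+1}+\delta^{d+4}j^d .$$
The sequence $(e_j)$ is bounded, so iteration yields $e_1\le C\delta^{d+4}$. Since $Y=v-i(U+R_1)$, the claim follows. ∎

**Theorem 4.6.** *Let Assumption 2.1 hold and let $\Lambda>0$. There is $\alpha_0(\Lambda)>0$ such that, for $\alpha\le\alpha_0(\Lambda)$ and $\varepsilon\ge\sqrt\alpha/\Lambda$, problem $(P_\varepsilon)$ has exactly one global solution $(y^*,u^*)$. The set $\{y^*=\psi\}$ is a $C^1$ normal graph over $\Gamma$, on which*
$$\big|\rho-\alpha^{1/4}\tau(\sqrt\alpha/\varepsilon)\big|\le C\alpha^{1/2}.$$
*We have $y^*>\psi$ on the side of larger $\rho$ and $y^*<\psi$ on the other side.*

*Proof.* Let $w,q,Y$ be as in Lemma 4.5.

*Step 1: the optimality system* (cf. [4]). For $v\in V$ put
$$\ell(v)=(w-g,v)-(q,-\delta^2\Delta v+\lambda\mathbf 1_{\{w<0\}}v).$$
The directional derivatives of $\mathcal E$ in the directions $\pm v$ are nonnegative. Hence $|\ell(v)|\le\lambda\int_{\{w=0\}}|qv|\,dx$. By the Hahn–Banach theorem there is a function $\chi$, with $|\chi|\le1$ and $\chi=\mathbf 1_{\{w<0\}}$ where $w\ne0$, such that
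$$(q,-\delta^2\Delta v)=(w-g-\lambda\chi q,v)\quad\text{for all }v\in V.$$
Therefore $q\in V$ and $L_\chi(w+iq)=\delta^2F-ig$. With the residual $R$ of $\hat Z$, this reads
$$L_\chi Y=-R-\lambda(\chi-\chi_\tau)\hat Z .$$

*Step 2: the maximum norm.* The function $Y\in V+iV$ is continuous. Let $M=\max|Y|$. Up to a null set, $\chi\ne\chi_\tau$ only where $|\hat w|\le M$. By Lemma 3.5, this set lies in $\Sigma=\{|\rho-\tau\delta|\le CM\}$, where $|\hat Z|\le C(\delta+M)$. Thus
$$\delta^2|\Delta Y|\le C(M+\delta^2)+C\delta\,\mathbf 1_\Sigma. \tag{4.4}$$
Extend $Y$ and $\Delta Y$ by zero. Kato's inequality gives $-\Delta|Y|\le|\Delta Y|$ on $\mathbb R^d$. Let $x_0$ be a maximum point of $|Y|$, let $0<s\le1$, and let $G$ be the Green function of $B=B(x_0,s\delta)$ with pole $x_0$. Then
$$M\le\frac1{|B|}\int_B|Y|\,dx+\int_BG\,|\Delta Y|\,dx .$$
We have $\int_BG\le Cs^2\delta^2$ and $\int_{B\cap\Sigma}G\le Cs\delta M$. For $M\ge\delta$, the second bound follows from the first. For $M<\delta$ it follows from the coarea formula, since the integral of $G$ over each level surface of $\rho$ in $\Sigma$ is at most $Cs\delta$. Together with Lemma 4.5 we get
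$$M\le Cs^{-d/2}\delta^2+Cs^2(M+\delta^2)+CsM .$$
A small fixed $s$ gives $M\le C\delta^2$. In particular, $w$ has the sign of $\rho-\tau\delta$ outside a strip $\Sigma_0=\{|\rho-\tau\delta|\le C\delta^2\}$, which does not depend on the choice of the minimizer.

*Step 3: the graph property.* On balls of radius $\delta$ near $\Gamma$, the $L^4$ mean of the right-hand side of (4.4) is now $O(\delta^{5/4})$. The interior $W^{2,4}$ estimate shows that $Y$ is $C^1$ there, with $|\nabla Y|\le C\delta^{1/4}$.

Near $\Gamma_\tau$ we have $\hat w=\delta b\operatorname{Re}\Phi_\tau(\rho/\delta)$. Here $\operatorname{Re}\Phi_\tau'(\tau)\ge a^4/3\ge c$, and $\Phi_\tau''$ is bounded near $\tau$ because $\lambda\le\Lambda$. Hence the normal derivative of $w$ is at least $c$ on $\{|\rho-\tau\delta|\le c\delta\}\supset\Sigma_0$. So $w$ has exactly one zero on each normal segment of this strip. The implicit function theorem shows that the zeros form a $C^1$ graph. In particular, $\chi=\mathbf 1_{\{w<0\}}$ a.e.

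*Step 4: uniqueness.* Let $w+v$ be a second global minimizer. Apply Lemma 2.3 at $w+iq$, whose residual is zero. This gives
$$0=\tfrac12Q^2+\lambda(q,r).$$
By Step 2, $r$ is supported in $\Sigma_0$. There $q\ge\delta bq_0-C\delta^2\ge-C\delta^2$.

Let $\mathcal I$ be a normal segment from Step 3, and let $M_{\mathcal I}=\max_{\mathcal I}|v|$. On $\mathcal I$ we have $r\le M_{\mathcal I}$. Moreover, $r\neq0$ only where $|w|\le M_{\mathcal I}$, which is an interval of length at most $CM_{\mathcal I}$. Hence
$$\int_{\mathcal I}r\le CM_{\mathcal I}^2\le\frac C\delta\int_{\mathcal I}\big(v^2+\delta^2|\nabla v|^2\big).$$
Integrating over $\Gamma$ and using (2.4), we find $\lambda(q,r)\ge-C\delta Q^2$. For small $\delta$ this forces $Q=0$. ∎

In the setting of Theorem 4.6, the CAL problem with $\nu=\infty$ has the same solution as $(P_\varepsilon)$ for exactly one sign, up to null sets, namely $\operatorname{sign}(\psi-y^*)$. The a priori sign differs from it on a set of measure $|\tau(\lambda)|\,|\Gamma|\,\alpha^{1/4}+O(\alpha^{1/2})$.

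**Remark 4.7.** Assumption 2.1(3) enters only in Lemma 3.5, through the term $\delta^2\zeta\lambda a^4F$. For $\lambda\le\Lambda$ this term is $O(\delta^2a^4)$. All results for bounded $\lambda$ therefore hold without a sign condition on the load, with constants depending on $\Lambda$.

## 5. An example

The corrected sign $\sigma_{\tau(\lambda)}$ requires only the distance to $\Gamma$ and formula (3.2). Some rounded values are:

| $\lambda=\sqrt\alpha/\varepsilon$ | $0.25$ | $\lambda_*$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\tau(\lambda)$ | $0.057$ | $0$ | $-0.090$ | $-1.018$ | $-1.307$ | $-1.414$ |

For $\lambda<\lambda_*$ the set $\{y_d\le\psi\}$ has to be enlarged, and for $\lambda>\lambda_*$ it has to be shrunk. The exceptional ratio $\varepsilon/\sqrt\alpha=1/\lambda_*=1.395\ldots$ solves $x^4=2x+1$.

**Example 5.1.** The data of [6, Example 5.1] are
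$$\Omega=(0,1)^2,\qquad y_d=-\sin(\pi x_1)\sin(\pi x_2),\qquad f=2\pi^2y_d,\qquad\psi=-\tfrac14 .$$
They satisfy Assumption 2.1. In [6], the pair $(\max(\psi,y_d),0)$ is given as the solution.

This pair is indeed what the a priori sign approximates. Here $F+\Delta g=0$, so $Z_0\to\max(g,0)$ as $\varepsilon\to0$. By (4.2), for fixed $\nu<\infty$ and $\alpha\le\alpha_0$,
$$\limsup_{\varepsilon\to0}\|y_{\varepsilon,0}-\max(\psi,y_d)\|\le C\alpha^{5/8},\qquad\limsup_{\varepsilon\to0}\|u_{\varepsilon,0}\|\le C\alpha^{1/8}.$$
However, the pair does not solve the obstacle problem. The distribution $-\Delta\max(\psi,y_d)-f$ contains the negative surface measure $-|\nabla g|\,dS$ on $\Gamma$, whereas the multiplier of the obstacle problem is nonnegative.

By Corollary 4.3, the optimal controls of $(P_0)$ have norm $2^{-3/4}\|\nabla g\|_\Gamma\,\alpha^{-1/8}+O(\alpha^{1/8})$. The CAL problem recovers them up to $O(\alpha^{1/8})$ as $\varepsilon\to0$, once a strip of width $|\tau(\lambda)|\alpha^{1/4}\to\sqrt2\,\alpha^{1/4}$ is removed from $\{y_d\le\psi\}$.

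## 6. Conclusion

Under Assumption 2.1 and for small control cost, the sign in constant abs-linearization can be chosen in closed form. With the interface $\{y_d=\psi\}$ shifted by $\alpha^{1/4}\tau(\sqrt\alpha/\varepsilon)$, a single convex problem approximates every global solution of the non-convex penalized problem, uniformly in $\varepsilon$ and without any switching. Among the fixed ratios $\varepsilon/\sqrt\alpha$, the unshifted sign achieves this for exactly one.

Uniqueness and the pointwise location of the switching surface have been proved only for bounded $\sqrt\alpha/\varepsilon$. In the obstacle limit our results are estimates in $L^2$ and for the cost. Tangential crossings of $y_d$ and $\psi$, and the interaction of the layer with a finite element mesh, are left open.
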